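\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}
\newcommand{\Pt}{\widetilde P}
\newcommand{\Gt}{\widetilde G}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\bf The limits of the semi-hierarchical Dirichlet process in detecting heterogeneity with conjugate normal mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-hierarchical Dirichlet process of \citet{BGQ} avoids the degeneracy of nested priors, and its Bayes factor for homogeneity detects a difference between two regular densities. We determine how far these properties extend for univariate normal mixtures with a conjugate base measure, fixed total masses and a beta prior on the contamination weight. Suppose first that $N$ observations are split between two samples in fixed proportions. Degeneracy returns once the samples share an explicit, sharp multiple of $N/\log N$ latent values. Even so, the log Bayes factor divided by $N$ converges to minus the Jensen--Shannon divergence for any two distributions, with or without densities, whose tails are $o(1/\log\log\log t)$. Here $o$ cannot be replaced by $O$: we construct smooth densities with disjoint supports for which the posterior probability of homogeneity tends to one along a subsequence. For unbalanced samples, the test detects every difference between bounded densities with finite variance if and only if the smaller size grows faster than $\log\log$ of the larger. Below this threshold, the Bayes factor for two different normal populations can converge to one.
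\end{abstract}

\section{Introduction}

A common Bayesian nonparametric way of comparing two populations is to give each a random mixing measure, and to let the two measures coincide with positive prior probability. The nested Dirichlet process (NDP) of \citet{RDG} is the basic example. \citet{CDLPR} showed that it is degenerate, in the sense that one latent value common to two samples forces their mixing measures to be equal. Two later proposals repair this by building on the hierarchical Dirichlet process (HDP) of \citet{Teh}. They are the hidden HDP of \citet{LPR} and the semi-hierarchical Dirichlet process (semi-HDP) of \citet{BGQ}. Our question is how reliably the semi-HDP keeps different populations apart.

\citet{BGQ} give two answers. A tie between the samples leaves positive posterior probability on heterogeneity. Moreover, the Bayes factor in favor of homogeneity tends to zero when the populations have different densities satisfying conditions B1--B9 of \citet{WG}; this is Proposition~3.4 in the arXiv version of their paper. For the normal kernel these conditions ask for bounded, positive, locally regular densities with more than two moments. The argument relies on \citet{WDL}, by which a prior with the Kullback--Leibler property eventually beats a prior without it.

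Related consistency results were obtained by \citet{BD} for mixtures on manifolds and by \citet{Holmes} for truncated P\'olya trees. The Kullback--Leibler approach can accommodate heavier tails. \citet{Tokdar} verifies the property for certain Dirichlet mixtures under a fractional moment, and \citet{BW} deduce Hellinger consistency of location mixtures from it under a logarithmic moment. However, the approach needs densities, and it gives no indication of where a test fails. A benchmark comes from outside this literature. The Jensen--Shannon divergence governs the comparison of two samples on a finite alphabet \citep{Gutman}, and \citet{Ramdas} designs betting tests whose evidence grows at the corresponding rate for arbitrary pairs of distributions. We are not aware of a result saying when the Bayes factor of a standard mixture model does as well.

We make three contributions, all for the conjugate normal specification used in the examples of \citet{BGQ}. The first concerns degeneracy. With $N$ observations split evenly, any number of shared latent values exceeding $(\log 2)N/(2\log N)$ by a fixed factor forces homogeneity, whatever the other values are. The constant is sharp. No other law for the random base measure can raise this threshold by more than a factor of two.

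The second contribution is the tail condition under which this effect is harmless. For samples of comparable size, the Bayes factor decays at exactly the Jensen--Shannon rate whenever both populations have tails $o(1/\log\log\log t)$. No density or moment is required. For every $\tau>0$ we then construct populations with tails at most $(\tau+o(1))/\log\log\log t$ for which the test is inconsistent. The positive result depends on the sharing of atoms: we show that the NDP test fails already for two distributions on $\{-1,1\}$.

The third contribution concerns sample sizes $N_1\le N_2$ of different orders. The test is consistent for all pairs of different densities satisfying B1--B9 if and only if $N_1/\log\log N_2\to\infty$. For normal populations we find the exact constant at which the transition takes place. Thus Proposition~3.4 of \citet{BGQ}, when read with the beta hyperprior of their model, needs a restriction on the sample sizes.

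Section~\ref{sec:model} recalls the model and expresses its marginal likelihoods as sums over partitions. Section~\ref{sec:theory} states the results on degeneracy (Section~\ref{sec:deg}), comparable samples (Section~\ref{sec:bal}) and unbalanced samples (Section~\ref{sec:unbal}). Section~\ref{sec:disc} is a discussion, and all proofs are in the Appendix.

\section{Assessing homogeneity with the semi-HDP}\label{sec:model}

\subsection{The model}

Let $k(\cdot\mid\theta)$ be the normal density with parameter $\theta=(\mu,\sigma^2)\in\Theta=\R\times(0,\infty)$, and write $p_F=\int k(\cdot\mid\theta)F(d\theta)$. Let $G_0$ be the law under which $\sigma^2$ is inverse gamma with shape $a$ and scale $b$, and $\mu\mid\sigma^2\sim\mathcal N(0,\sigma^2/\nu)$. With $\mathcal D$ denoting the Dirichlet process, the semi-HDP prior is
\begin{equation}\label{eq:model}
F_1,F_2\mid\Pt\iid\mathcal D_{\alpha\Pt},\qquad \Pt=\kappa G_0+(1-\kappa)\Gt,\qquad \Gt\sim\mathcal D_{\gamma G_0},\qquad \kappa\sim \mathrm{Beta}(a_\kappa,b_\kappa),
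\end{equation}
where $\kappa$ and $\Gt$ are independent. The hyperparameters $\alpha,\gamma,a,b,\nu,a_\kappa,b_\kappa$ are arbitrary fixed positive numbers. We take the two base measures of the semi-HDP to be equal, as in the examples of \citet{BGQ}.

The data are $\bm y_i=(y_{i1},\dots,y_{iN_i})$, $i=1,2$. We put $N=N_1+N_2$ and write $\bm z=(z_1,\dots,z_N)$ for the pooled sample. Under model $M_1$ both samples are i.i.d.\ from $p_{F_1}$. Under model $M_2$ sample $i$ is i.i.d.\ from $p_{F_i}$. If $m_1$ and $m_2$ are the marginal likelihoods, the posterior odds of homogeneity equal the prior odds times
\[
BF_{12}=m_1/m_2 .
\]
We study $BF_{12}$ when the samples are initial segments of two independent i.i.d.\ sequences with laws $P_1$ and $P_2$, and the sample sizes are deterministic.

\subsection{A partition representation}

Each observation has a latent parameter drawn from its mixing measure. Ties among these parameters define a partition $\pi$ of $[N]=\{1,\dots,N\}$. In restaurant language, the customers of each mixing measure are seated by a Chinese restaurant process with parameter $\alpha$. Each table is private with probability $\kappa$, and the other tables are grouped by a single Chinese restaurant process with parameter $\gamma$. A block of $\pi$ consists of the customers at a private table or at one group of tables.

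Let $K$ be the number of blocks and $K_0$ the number of \emph{shared} blocks, those meeting both samples. Let $n_B$ be the size of block $B$, let $n_{iB}$ be the number of its members in sample $i$, and let $\pi_i$ be the restriction of $\pi$ to sample $i$. Denote by $\Pi_i$ the law of $\pi$ under $M_i$. Given $\pi$, the values attached to the blocks are i.i.d.\ from $G_0$, so that
\begin{equation}\label{eq:sum}
m_i=\sum_\pi\Pi_i(\pi)\prod_{B\in\pi}M(B),\qquad M(B)=\int\prod_{j\in B}k(z_j\mid\theta)\,G_0(d\theta).
\end{equation}
The partition law of an ordinary Dirichlet process is $\Phi_\alpha(\pi)=\alpha^K\prod_B\Gamma(n_B)/(\alpha)_N$, where $(\alpha)_N$ is the rising factorial. We write $m^\alpha(\bm z)$ for the sum in \eqref{eq:sum} with $\Phi_\alpha$ in place of $\Pi_i$, and $m^\alpha_{\le K}(\bm z)$ for its part over partitions with at most $K$ blocks.

\section{Theoretical properties of the test}\label{sec:theory}

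In Sections~\ref{sec:deg} and~\ref{sec:bal} we assume that $N_i/N\to\lambda_i\in(0,1)$, and we set $h=-\lambda_1\log\lambda_1-\lambda_2\log\lambda_2$.

\subsection{The return of degeneracy}\label{sec:deg}

Degeneracy is a property of the posterior given the latent values. If these are observed, the Bayes factor is $\Pi_1(\pi)/\Pi_2(\pi)$. For the NDP it is infinite as soon as $K_0\ge1$. For the semi-HDP it is always finite, but many ties have the same effect in the limit.

\begin{prop}[Degeneracy threshold]\label{prop:deg}
Let $s>0$.
\begin{description}
\item[(a)] Under \eqref{eq:model},
\[
\min_{\pi:\,K_0\ge sN/\log N}\ \frac1N\log\frac{\Pi_1(\pi)}{\Pi_2(\pi)}\longrightarrow 2s-h .
\]
\item[(b)] Replace the law of $\Pt$ in \eqref{eq:model} by any law on probability measures, keeping $\alpha$ fixed. Uniformly over latent vectors with $K_0\ge sN/\log N$, the Bayes factor based on the latent values is at least $\exp\{N(s-h)-o(N)\}$.
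\end{description}
\noindent The proof is in the Appendix, Section~\ref{app:deg}.
\end{prop}

Hence $sN/\log N$ shared values force homogeneity if $s>h/2$, and they do not if $s<h/2$. These values may involve only a vanishing fraction of the observations. Part (b) covers the HDP, and therefore also the two-sample hidden HDP with fixed total masses.

The effect is visible at ordinary sample sizes. Take $\alpha=\gamma=1$, $a_\kappa=b_\kappa=2$ and $N_1=N_2=500$. The bounds in Lemma~\ref{lem:part} show that $100$ shared values give a Bayes factor of at least
\[
\frac{6}{1002\cdot1003}\,(1000e)^{-2}\,\frac{200!}{\binom{1000}{500}}>e^{140}.
\]
This holds even if the other $400$ values of the first sample are all equal, and those of the second are all equal to something else.

\subsection{The Bayes factor for samples of comparable size}\label{sec:bal}

We now return to the mixture model, where the latent values are not observed. Let $\bar P=\lambda_1P_1+\lambda_2P_2$, and define
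\[
J=\lambda_1\KL(P_1,\bar P)+\lambda_2\KL(P_2,\bar P),\qquad
\tau=\limsup_{t\to\infty}\ \bar P(|y|>t)\,\log\log\log t .
\]
The Jensen--Shannon divergence $J$ lies in $[0,h]$ and vanishes only if $P_1=P_2$.

\begin{prop}[Exact rate]\label{prop:rate}
There is a constant $C$, depending only on the hyperparameters, such that for all probability measures $P_1,P_2$ on $\R$, almost surely,
\[
-J\le\liminf_{N\to\infty}\frac{\log BF_{12}}N\le\limsup_{N\to\infty}\frac{\log BF_{12}}N\le-J+C\tau .
\]
In particular, if $\tau=0$ then $N^{-1}\log BF_{12}\to-J$ almost surely.

\noindent The proof is in the Appendix, Section~\ref{app:rate}.
\end{prop}

The populations may be discrete or singular, so the result applies to rounded data without jittering. In this generality $\log m_1$ and $\log m_2$ need not be of order $N$, and the proof compares them without evaluating either. It first bounds the number of clusters for every possible data set. It then shows that any mixture with few components fitted to the pooled data can be tilted towards each sample by changing its weights and adding a bounded number of atoms.

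The next result shows that the term $C\tau$ has the right order.

\begin{prop}[Sharpness of the tail condition]\label{prop:example}
Let $N_1=N_2$. For every $\tau_0>0$ and $J_0\in(0,\log2]$ there are $P_1,P_2$ with bounded $C^\infty$ densities such that $\tau=\tau_0$, $J=J_0$ and, almost surely,
\[
\liminf\ \frac{\log BF_{12}}N\ge-J+\frac\tau3
\]
along a deterministic sequence of sample sizes. If $J_0=\log2$, the densities can be taken with disjoint supports.

\noindent The proof is in the Appendix, Section~\ref{app:example}.
\end{prop}

Choosing $J_0<\tau_0/3$ gives inconsistency for every positive value of $\tau$. Choosing $\tau_0=3$ and $J_0=\log2$ gives two populations with disjoint supports whose posterior probability of homogeneity tends to one along a subsequence.

The three logarithms arise as follows. Under the conjugate prior, far-out clusters are spaced geometrically on the scale of $\log|y|$, and hence evenly on the scale of $\log\log|y|$. Making room for $N/\log N$ of them takes a range $t$ with $\log\log\log t\sim\log N$. Populating them takes mass of order $1/\log N$. The degeneracy of Proposition~\ref{prop:deg} then sets in.

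One may ask whether shared atoms matter for Proposition~\ref{prop:rate}. If $\kappa$ is fixed at $1$, the Bayes factor becomes
\[
BF^{\rm NDP}_{12}=\frac{m^\alpha(\bm z)}{m^\alpha(\bm y_1)\,m^\alpha(\bm y_2)} .
\]
This is the Bayes factor of the NDP, and of the two-sample test of \citet{BG}.

\begin{prop}[Failure without shared atoms]\label{prop:ndp}
Let $P_1$ and $P_2$ both have support $\{-1,1\}$. Then $N^{-1}\log BF_{12}^{\rm NDP}\to(h-3J)/2$ almost surely.

\noindent The proof is in the Appendix, Section~\ref{app:ndp}.
\end{prop}

For example, let $N_1=N_2$, $P_1(\{1\})=0.8$ and $P_2(\{1\})=0.2$. Then $J\approx0.193$ and $h/3\approx0.231$. The NDP merges these populations at an exponential rate, while the semi-HDP separates them at an exponential rate.

\subsection{The Bayes factor for unbalanced samples}\label{sec:unbal}

A large sample is informative about $\kappa$ and $\Gt$. It can therefore persuade $M_2$ that the other population is unlikely to have components of its own. The next result says how many observations are needed to overcome this.

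\begin{prop}[Imbalance threshold]\label{prop:unbal}
Let $N_1\le N_2$ and $N_1\to\infty$.
\begin{description}
\item[(a)] If $P_1\ne P_2$ have bounded densities and finite variances, and $N_1/\log\log N_2\to\infty$, then $BF_{12}\to0$ in probability.
\item[(b)] Let $P_1\neq P_2$ be nondegenerate normal distributions, and suppose that
\[
\frac{N_1\,\KL(P_1,P_2)}{\log\log N_2}\longrightarrow t\in[0,\infty).
\]
Then, in probability, $BF_{12}\to1$ if $t<1$, and $BF_{12}\to0$ if $t>1$.
\end{description}
\noindent The proof is in the Appendix, Section~\ref{app:unbal}.
\end{prop}

Conditions B4 and B7 of \citet{WG} imply a bounded density and a finite variance, and normal populations satisfy all their conditions. If $N_1/\log\log N_2$ has a finite limit along a subsequence, two sufficiently close normals have $t<1$ there. It follows that \emph{$BF_{12}\to0$ in probability for all pairs $P_1\ne P_2$ satisfying B1--B9 if and only if $N_1/\log\log N_2\to\infty$}.

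The failure comes from prior mass near $\kappa=0$. If $\kappa$ is fixed in $(0,1]$, the proof of (a) works with no condition relating $N_1$ to $\log\log N_2$.

\section{Discussion}\label{sec:disc}

For the conjugate normal semi-HDP we have located three boundaries: $N/\log N$ shared latent values, tails of order $1/\log\log\log t$, and a smaller sample of size $\log\log N_2$. The last two are far from the conditions of any application. They support using the test well beyond its previous guarantees, in particular on tied data, where the NDP can fail. The first boundary is reached at moderate sample sizes. It matters when a hierarchical Dirichlet prior with fixed total mass is applied directly to species or word counts.

Some questions remain. We have not found the best constant in Proposition~\ref{prop:rate}, nor treated $t=1$ in Proposition~\ref{prop:unbal}(b). The tail threshold uses the form of the conjugate base measure and may be different for other choices. Finally, when $P_1=P_2$ and $\tau=0$ our results give only $\log BF_{12}=o(N)$. They do not settle the question of consistency under homogeneity raised by \citet{BGQ}.

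\appendix
\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on the hyperparameters. We assume $N\ge2$, and $N^{O(K)}$ stands for a factor between $N^{-CK}$ and $N^{CK}$. We abbreviate $k_\theta=k(\cdot\mid\theta)$, and $\phi$ is the standard normal density.

By conjugacy, a block $B$ of size $n$ has
\begin{equation}\label{eq:M}
M(B)=A_nV_B^{-a-n/2},\qquad V_B=b+\frac12\min_\mu\Big\{\sum_{j\in B}(z_j-\mu)^2+\nu\mu^2\Big\},
\end{equation}
where $A_n=(2\pi)^{-n/2}\{\nu/(\nu+n)\}^{1/2}b^a\Gamma(a+n/2)/\Gamma(a)$. The minimizer $\mu_B$ satisfies $\nu\mu_B^2\le2V_B$. Also,
\begin{equation}\label{eq:V}
b+\frac{\nu}{2(1+\nu)}\max_{j\in B}z_j^2\le V_B\le b+\frac n2\max_{j\in B}z_j^2 .
\end{equation}

\subsection{Partition laws and degeneracy}\label{app:deg}

Put $r(d)=\gamma^d/(\gamma)_{2d}$. By Stirling's formula, $\log r(d)=-2d\log d+O(d)$.

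\begin{lemma}\label{lem:part}
For every partition $\pi$,
\[
\E[\kappa^N]\le\frac{\Pi_1(\pi)}{\Phi_\alpha(\pi)}\le(eN)^\alpha,\qquad
\E[\kappa^{K-K_0}(1-\kappa)^{2K_0}]\le\frac{\Pi_2(\pi)}{\Phi_\alpha(\pi_1)\Phi_\alpha(\pi_2)\,r(K_0)}\le(eN)^{2\alpha}.
\]
In particular, $m_1=N^{O(1)}m^\alpha(\bm z)$ and $\Pi_2(\pi)\ge N^{-CK}\Phi_\alpha(\pi_1)\Phi_\alpha(\pi_2)$.
\end{lemma}

\begin{proof}
Condition on $\Pt$, and for distinct values $(\theta_B)$ put $p_B=\Pt(\{\theta_B\})$. By the P\'olya urn, the probability of the partition $\pi$ together with these block values is
\begin{align}
&\frac{\prod_B\alpha(1+\alpha p_B)_{n_B-1}}{(\alpha)_N}\prod_B\Pt(d\theta_B)&&\text{under }M_1,\label{eq:urn1}\\
&\prod_{i=1}^2\frac{\prod_{B:\,n_{iB}>0}\alpha(1+\alpha p_B)_{n_{iB}-1}}{(\alpha)_{N_i}}\prod_{B\text{ shared}}p_B\prod_B\Pt(d\theta_B)&&\text{under }M_2.\label{eq:urn2}
\end{align}
We have $1\le(1+u)_{n-1}/\Gamma(n)\le(eN)^u$ for $u\geq0$ and $n\le N$, and $\sum_Bp_B\le1$.

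Up to a factor in $[1,(eN)^\alpha]$, the ratio $\Pi_1(\pi)/\Phi_\alpha(\pi)$ is therefore the probability that $K$ draws from $\Pt$ are distinct. This probability is at least $\E[\kappa^K]\ge\E[\kappa^N]\geq N^{-C}$.

Likewise, up to a factor in $[1,(eN)^{2\alpha}]$, the ratio $\Pi_2(\pi)/\{\Phi_\alpha(\pi_1)\Phi_\alpha(\pi_2)\}$ is the probability that $K+K_0$ draws from $\Pt$ show $K_0$ prescribed tied pairs and no other ties. The paired draws must all come from $\Gt$. Given that they do, they show the required pattern with probability $r(K_0)$. This proves the upper bound. The lower bound follows by letting all other draws come from $G_0$.
\end{proof}

\noindent\underline{\textit{Proof of} \textbf{Proposition \ref{prop:deg}}}.
We have
\[
\frac{\Phi_\alpha(\pi)}{\Phi_\alpha(\pi_1)\Phi_\alpha(\pi_2)}=\frac{(\alpha)_{N_1}(\alpha)_{N_2}}{(\alpha)_N}\ \alpha^{-K_0}\prod_{B\text{ shared}}\frac{\Gamma(n_B)}{\Gamma(n_{1B})\Gamma(n_{2B})}.
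\]
The first factor is $N^{O(1)}/\binom N{N_1}=e^{-Nh+o(N)}$. Each term of the last product is at least one, with equality when $n_{1B}=n_{2B}=1$. Let $d=\lceil sN/\log N\rceil$. The sequence $\alpha^jr(j)$ is eventually decreasing, and $\log\{\alpha^dr(d)\}=-2sN+o(N)$. Lemma~\ref{lem:part} now gives the lower bound in (a). The bound is attained by $d$ shared pairs together with one further block in each sample, because $\E[\kappa^2(1-\kappa)^{2d}]\ge N^{-C}$.

For (b), note that \eqref{eq:urn1} and \eqref{eq:urn2} hold for any $\Pt$. Since $(1+u)_{n-1}(1+u)_{n'-1}\le(1+u)_{n+n'-1}$, the second is at most the first multiplied by
\[
\frac{(\alpha)_N}{(\alpha)_{N_1}(\alpha)_{N_2}}\prod_{B\text{ shared}}\alpha p_B\le e^{Nh+o(N)}(\alpha/K_0)^{K_0}\le e^{N(h-s)+o(N)} .
\]
Here we used the inequality of arithmetic and geometric means. The bound does not depend on $\Pt$, so it survives integration over any law of $\Pt$. \qed

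\subsection{The exact rate}\label{app:rate}

We need four lemmas. The first bounds the number of clusters for an arbitrary data set. Its proof compares partitions with $K$ and $K-1$ blocks by double counting. \citet{MH} use a comparison of this kind in the opposite direction, to show that extra clusters persist.

\begin{lemma}\label{lem:clusters}
Let $L=\lceil\log^2N\rceil$, let $U$ be the number of $j$ with $|z_j|>\exp(e^{\sqrt N})$, and put $K_N=\lfloor2U+2N/L\rfloor$. There is $N_0$, depending only on the hyperparameters, such that for all $N\ge N_0$ and all $\bm z\in\R^N$,
\[
m^\alpha(\bm z)\le2\,m^\alpha_{\le K_N}(\bm z).
\]
\end{lemma}

\begin{proof}
Call a block \emph{small} if it has at most $L$ members and contains none of the $U$ extreme observations. A partition has at most $U+N/L$ blocks that are not small. For a small block put $s_B=\log(V_B/b)$, so that $0\le s_B\le3e^{\sqrt N}$ by \eqref{eq:V}. Define its \emph{type} to be
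\[
\big(n_B,\ \lfloor Ls_B\rfloor,\ \lfloor L\mu_B/\sqrt{V_B}\rfloor\big)\quad\text{if }s_B\le L^2,\qquad
\big(n_B,\ \lfloor L^2\log s_B\rfloor\big)\quad\text{if }s_B>L^2 .
\]
The number of types is at most $C(L^5+L^3\sqrt N)$, which is below $T=N^{2/3}$ for large $N$.

We claim that disjoint small blocks $B,B'$ of the same type satisfy
\begin{equation}\label{eq:merge}
M(B\cup B')\ge cL^{-a}M(B)M(B').
\end{equation}
Let $n$ be their common size and suppose $V_B\le V_{B'}$. Stirling's formula gives $A_{2n}/A_n^2\ge c\,2^nn^{-a}$. Hence
\[
\frac{M(B\cup B')}{M(B)M(B')}\ge cL^{-a}e^{as_B}\Big(\frac{2V_B}{V_{B\cup B'}}\Big)^{a+n}.
\]
Taking $\mu=\mu_B$ in the definition of $V_{B\cup B'}$ gives
\[
V_{B\cup B'}\le V_B+V_{B'}+\tfrac12(n+\nu)(\mu_B-\mu_{B'})^2 .
\]
For a type of the first kind, $V_{B'}\le e^{1/L}V_B$ and $|\mu_B-\mu_{B'}|\le C\sqrt{V_B}/L$. Thus $V_{B\cup B'}\le2V_B(1+C/L)$, and \eqref{eq:merge} follows. For a type of the second kind, $s_{B'}-s_B\le2s_B/L^2$ and $V_{B\cup B'}\le CLV_{B'}$. The ratio is then at least
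\[
cL^{-a}\exp\big\{as_B-(a+L)\big(2s_B/L^2+\log(CL)\big)\big\}.
\]
Since $s_B>L^2$, the exponent is positive for large $N$. This proves \eqref{eq:merge}.

Let $W_K$ be the sum of $w(\pi)=\prod_B\alpha\Gamma(n_B)M(B)$ over partitions with $K$ blocks. If $K>K_N$, such a partition has at least $K/2\ge N/L\ge2T$ small blocks. By convexity it has at least $K^2/(16T)$ unordered pairs of small blocks of equal type. Merge one such pair, of size $n$ each, to get a partition $\pi'$. Since $\Gamma(2n)/\Gamma(n)^2=\frac n2\binom{2n}n$, inequality \eqref{eq:merge} gives
\[
w(\pi)\le CL^a\,w(\pi')\Big/\binom{2n}n .
\]
A given $\pi'$, with a given merged block of size $2n$, arises in at most $\binom{2n}n$ ways. Summing over partitions and pairs yields $W_KK^2/(16T)\le CL^aKW_{K-1}$. As $K\ge N/L$, we obtain $W_K\le W_{K-1}/2$ for large $N$. Therefore $\sum_{K>K_N}W_K\le W_{K_N}$.
\end{proof}

By Hoeffding's inequality and the Borel--Cantelli lemma, $U=\E U+O(N^{2/3})$ almost surely. The threshold defining $U$ tends to infinity, and its triple logarithm is $\frac12\log N$. Thus, almost surely,
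\begin{equation}\label{eq:KN}
K_N=o(N)\quad\text{for all }P_1,P_2,\qquad\text{and}\qquad\limsup_{N\to\infty}\frac{K_N\log N}N\le4\tau .
\end{equation}

The second lemma replaces sums over partitions by finite mixtures. For $\bm\theta\in\Theta^K$ and a probability vector $w$, let $p_{w,\bm\theta}=\sum_lw_lk_{\theta_l}$. Define
\[
Z_1(K)=\int\max_w\prod_{j=1}^Np_{w,\bm\theta}(z_j)\,G_0^K(d\bm\theta),\qquad
Z_2(K)=\int\prod_{i=1}^2\Big\{\max_w\prod_{j=1}^{N_i}p_{w,\bm\theta}(y_{ij})\Big\}G_0^K(d\bm\theta).
\]

\begin{lemma}\label{lem:Z}
For $1\le K\le N$ we have $m^\alpha_{\le K}(\bm z)=N^{O(K)}Z_1(K)$ and $m_2\ge N^{-CK}Z_2(K)$.
\end{lemma}

\begin{proof}
By Stirling's formula, a partition of $n\le N$ points into at most $K$ blocks has $\Phi_\alpha$-probability $N^{O(K)}\prod_B(n_B/n)^{n_B}$. Each partition of $[N]$ with at most $K$ blocks is induced by at least one and at most $K^K$ labelings $e:[N]\to[K]$. For each of them, $\prod_BM(B)=\int\prod_jk_{\theta_{e(j)}}(z_j)\,G_0^K(d\bm\theta)$.

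For the upper bound on $m^\alpha_{\le K}$, group the labelings by their count vector $(n_l)$, which takes at most $(N+1)^K$ values. With $w_l=n_l/N$, the sum of $\prod_jw_{e(j)}k_{\theta_{e(j)}}(z_j)$ over one group is at most $\prod_jp_{w,\bm\theta}(z_j)$.

For the lower bound, expand the product in $Z_1(K)$ over labelings and use $\prod_lw_l^{n_l}\le\prod_l(n_l/N)^{n_l}$ in each term. The same expansion in each sample gives
\[
Z_2(K)\le N^{CK}\sum_\pi\Phi_\alpha(\pi_1)\Phi_\alpha(\pi_2)\prod_BM(B),
\]
where $\pi$ has at most $K$ blocks. Lemma~\ref{lem:part} bounds this by $N^{CK}m_2$.
\end{proof}

The third lemma shows that one finite list of extra atoms suffices to tilt every normal density.

\begin{lemma}\label{lem:tilt}
Let $g:\R\to(0,\infty)$ be continuous and equal to one outside a compact set, and let $\epsilon>0$. There are nonempty open sets $O_1,\dots,O_\ell\subset\Theta$ with the following property. For every $\theta\in\Theta$ there are $c_0,\dots,c_\ell\ge0$ with $\sum_lc_l\le\int gk_\theta+\epsilon$ and
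\[
gk_\theta\le c_0k_\theta+\sum_{l=1}^\ell c_lk_{\theta'_l}\quad\text{on }\R,\qquad\text{for all }\theta'_1\in O_1,\dots,\theta'_\ell\in O_\ell .
\]
\end{lemma}

\begin{proof}
If $\sigma'>\sigma$, then
\begin{equation}\label{eq:robust}
\sup_y\frac{k(y\mid\mu,\sigma^2)}{k(y\mid\mu',\sigma'^2)}=\frac{\sigma'}\sigma\exp\Big\{\frac{(\mu-\mu')^2}{2(\sigma'^2-\sigma^2)}\Big\},
\end{equation}
which is arbitrarily close to one on a suitable nonempty open set of $(\mu',\sigma'^2)$. Since $g$ is bounded, it is enough to prove the statement with single points in place of the sets $O_l$, and with $4\epsilon$ in place of $\epsilon$. We split $\Theta$ into three regions.

First, $k_\theta(y)\le\min\{1/\sigma,1/|y-\mu|\}$, and $g-1$ has compact support. So there is $\rho$ such that $|g-1|k_\theta\le\epsilon\phi$ whenever $|\mu|>\rho$ or $\sigma>\rho$. For these $\theta$ we have $gk_\theta\le k_\theta+\epsilon\phi$ and $\int gk_\theta\ge1-\epsilon$.

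Second, $g$ is uniformly continuous. For fixed $\delta>0$, the ratio $k_\theta(y)/\phi(y)$ tends to zero as $\sigma\to0$, uniformly over $|\mu|\le\rho$ and $|y-\mu|\ge\delta$. So there is $\sigma_0\in(0,\rho)$ such that $|g-g(\mu)|k_\theta\le\epsilon k_\theta+\epsilon\phi$ whenever $|\mu|\le\rho$ and $\sigma<\sigma_0$. For these $\theta$ we have $gk_\theta\le(g(\mu)+\epsilon)k_\theta+\epsilon\phi$ and $\int gk_\theta\ge g(\mu)-2\epsilon$.

The remaining $\theta$ form a compact set. Let $\psi$ be the $\mathcal N(0,2\rho^2)$ density. On this set, $\theta\mapsto gk_\theta/\psi$ is a continuous map into the space $C_0(\R)$ with the supremum norm. Every nonnegative element of $C_0(\R)$ is a uniform limit of finite nonnegative combinations of normal densities, as one sees by truncation, convolution and Riemann sums. By compactness there is a finite list of such combinations $f$ such that each $gk_\theta/\psi$ is within $\epsilon$ of one of them. Then $gk_\theta\le(f+\epsilon)\psi\le gk_\theta+2\epsilon\psi$. The middle function is a nonnegative combination of normal densities from a fixed finite list.
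\end{proof}

The fourth lemma gives the lower bound in Proposition~\ref{prop:rate}, in a stronger form that we also need for the example. Let $m_2^{\ge d}$ be the part of the sum \eqref{eq:sum} for $m_2$ over partitions with $K_0\ge d$. The proof uses the standard permutation device of dividing a statistic by its average over all relabelings of the samples.

\begin{lemma}\label{lem:perm}
Let $P_1,P_2$ be arbitrary, and let $0\le d_N=O(N/\log N)$ be deterministic integers. Almost surely,
\[
\log\big(m_2^{\ge d_N}/m_1\big)\le NJ-2d_N\log N+o(N).
\]
\end{lemma}

\begin{proof}
Let $\bar m$ be the average of $m_2^{\ge d_N}$ over the $\binom N{N_1}$ choices of the subset of $[N]$ that is declared to be the first sample. Fix $\pi$, and regard such a choice as a coloring of $[N]$ with two colors. In the numerator of $\Phi_\alpha(\pi_1)\Phi_\alpha(\pi_2)$, the colorings of a block of size $n$ that use one color contribute $2\alpha\Gamma(n)$ in total. Those that use both contribute
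\[
\alpha^2\sum_{j=1}^{n-1}\binom nj\Gamma(j)\Gamma(n-j)=2\alpha^2\Gamma(n)\sum_{j=1}^{n-1}\frac1j\le2\alpha\Gamma(n)\cdot\alpha\log(eN).
\]
There are at most $2^K$ choices for the set of shared blocks, and $\binom N{N_1}(\alpha)_{N_1}(\alpha)_{N_2}=N^{O(1)}(4\alpha)_N$. We apply Lemma~\ref{lem:part} and drop the constraint on the sizes of the color classes. This gives
\[
\bar m\le N^C\rho_N\,m^{4\alpha}(\bm z),\qquad\rho_N=\max_{j\ge d_N}\ \{\alpha\log(eN)\}^jr(j).
\]

The term with index $j\geq1$ is at most $(Cj^{-2}\log N)^j$. If $d_N\le N/\log^2N$, then $d_N\log N=o(N)$ and $\log\rho_N\le C\sqrt{\log N}$. Otherwise this bound on the terms decreases for $j\ge d_N$, so $\log\rho_N\le-2d_N\log N+O(d_N\log\log N)$. In both cases $\log\rho_N\le-2d_N\log N+o(N)$. Next, Lemma~\ref{lem:clusters} with $4\alpha$ in place of $\alpha$, together with \eqref{eq:KN}, gives
\[
m^{4\alpha}(\bm z)\le2\cdot4^{K_N}m^\alpha(\bm z)\le e^{o(N)}m_1 .
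\]

It remains to compare $m_2^{\ge d_N}$ with $\bar m$. If all $N$ observations were i.i.d.\ from $\bar P$, the ratio $X=m_2^{\ge d_N}/\bar m$ would have mean one by symmetry. Let $f_i=dP_i/d\bar P$. Under the true law, $X/\prod_{i,j}f_i(y_{ij})$ therefore has mean at most one. By Markov's inequality and the Borel--Cantelli lemma it is eventually below $N^2$. Finally, $\sum_{i,j}\log f_i(y_{ij})=NJ+o(N)$ by the strong law of large numbers.
\end{proof}

\noindent\underline{\textit{Proof of} \textbf{Proposition \ref{prop:rate}}}.
The lower bound is Lemma~\ref{lem:perm} with $d_N=0$.

For the upper bound, take $g_1,g_2$ as in Lemma~\ref{lem:tilt} with $\lambda_1g_1+\lambda_2g_2=1$. Fix $\epsilon>0$, and let $O_1,\dots,O_\ell$ be the two lists of open sets put together. Consider any mixture $p=p_{w,\bm\theta}$ with $K_N$ components and any $\bm\theta'\in\prod_lO_l$. Applying the lemma to each component gives probability vectors $w^{(1)},w^{(2)}$ such that
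\[
g_i\,p\le\beta_i\ p_{w^{(i)},(\bm\theta,\bm\theta')},\qquad\beta_i=\int g_ip+\epsilon .
\]
Since $\lambda_1\beta_1+\lambda_2\beta_2=1+\epsilon$, the inequality of arithmetic and geometric means gives $\beta_1^{N_1}\beta_2^{N_2}\le(1+\epsilon+o(1))^N$, uniformly in $p$. Maximizing over $w$ and integrating, we get
\[
Z_2(K_N+\ell)\ge Z_1(K_N)\ e^{-\epsilon N-o(N)}\prod_{l=1}^\ell G_0(O_l)\prod_{i,j}g_i(y_{ij}).
\]
Lemmas~\ref{lem:part}--\ref{lem:Z} now yield
\[
\log BF_{12}\le C(K_N+\ell)\log N+\epsilon N-\sum_{i,j}\log g_i(y_{ij})+o(N),
\]
where $C$ does not depend on $g_1,g_2$ or $\epsilon$. By \eqref{eq:KN} and the strong law, almost surely,
\[
\limsup_{N\to\infty}\frac{\log BF_{12}}N\le C\tau+\epsilon-\sum_i\lambda_i\int\log g_i\,dP_i .
\]

Let $f_i=dP_i/d\bar P$. Approximate $\lambda_1f_1$ in $L^1(\bar P)$ by continuous functions $u:\R\to[0,1]$ equal to $\lambda_1$ outside a compact set. For $\delta\in(0,1)$ put $g_1=(1-\delta)u/\lambda_1+\delta$ and $g_2=(1-\delta)(1-u)/\lambda_2+\delta$. Along the approximation, the last sum converges to
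\[
\sum_i\lambda_i\int\log\{(1-\delta)f_i+\delta\}\,dP_i\ge J+\log(1-\delta).
\]
Letting $\epsilon$ and $\delta$ tend to zero along sequences completes the proof. \qed

\subsection{The example}\label{app:example}

\noindent\underline{\textit{Proof of} \textbf{Proposition \ref{prop:example}}}.
\emph{Construction.} Choose $C^\infty$ densities $q_1,q_2$ supported in $(0,1)$ with Jensen--Shannon divergence $J_0$. For $J_0=\log2$ take disjoint supports. Smaller values are obtained by mixing one density into the other.

Put $\Lambda=2(1+2a)$, $x_j=\exp(\Lambda^j)$ and $I_j=[x_j,x_j+1]$. Choose integers with $n_{l+1}\ge\exp(n_l^2)$, and set
\[
d_l=\lfloor\tau_0n_l/\log n_l\rfloor,\qquad T_l=\{n_l+1,\dots,n_l+d_l\}.
\]
Take $n_1$ so large that $d_l\le n_l$ for all $l$ and $\eta=\sum_ld_l/n_l<1$. Let $P_i$ have density
\[
(1-\eta)q_i(y)+\sum_l\frac1{n_l}\sum_{j\in T_l}q_i(y-x_j).
\]
These densities are bounded and smooth. They give equal masses to each of the disjoint intervals involved, so $J=J_0$. On the intervals indexed by $T_l$ we have $\log\log\log y=\log n_l+O(1)$. These intervals and all later ones have total mass $(\tau_0+o(1))/\log n_l$. Hence $\tau=\tau_0$.

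\emph{The data.} Take $N_1=N_2=n=n_l$. The probability that some observation falls beyond the intervals indexed by $T_l$ is $O(1/n)$. The number of $j\in T_l$ for which $I_j$ contains observations from both samples has mean at least $(1-e^{-1})^2d_l>0.39\,d_l$. Changing one observation changes this number by at most one. By the bounded differences inequality, it is below $d_l/3$ with probability at most $\exp(-cd_l^2/n)$. Both probabilities are summable in $l$. So, almost surely, neither event occurs for large $l$, and we assume this from now on.

\emph{The dominant partitions.} Call $\pi$ \emph{regular} if, for every $j\in T_l$ with $I_j$ occupied, the observations in $I_j$ form exactly one block. A regular partition has $K_0\ge d_l/3$.

For a block $B$, put $u_B=\Lambda^j$ if its largest observation lies in $I_j$, and $u_B=0$ if it lies in $[0,1]$. By \eqref{eq:M} and \eqref{eq:V}, $\log M(B)=-(n_B+2a)u_B+O(n_B\log N)$. By Lemma~\ref{lem:part}, $N^{-CN}\le\Pi_2(\pi)\le1$. The term of $\pi$ in $m_2$ is therefore
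\[
\exp\{-H(\pi)+O(N\log N)\},\qquad H(\pi)=\sum_B(n_B+2a)u_B .
\]
If $\pi$ is not regular, one of two things happens.
\begin{itemize}
\item Some block has its largest observation in $I_j$ with $j\in T_l$, and also has $v\ge1$ observations below $I_j$. Making these $v$ observations a separate block lowers $H$ by at least $v\Lambda^j-(v+2a)\Lambda^{j-1}\ge\Lambda^j/2$.
\item Two blocks lie within the same $I_j$ with $j\in T_l$. Merging them lowers $H$ by $2a\Lambda^j$.
\end{itemize}
In either case the term of $\pi$ is at most $\exp\{-c\Lambda^n+CN\log N\}\,m_2$. There are at most $N^N$ partitions, so the irregular ones contribute $o(m_2)$.

Thus $m_2\le2m_2^{\ge\lfloor d_l/3\rfloor}$ for large $l$. Lemma~\ref{lem:perm} gives, along $N=2n_l$,
\[
\log BF_{12}\ge-NJ+\tfrac23d_l\log N-o(N)=N(\tau_0/3-J)-o(N).\tag*{\qedsymbol}
\]

\subsection{The nested process on two points}\label{app:ndp}

\noindent\underline{\textit{Proof of} \textbf{Proposition \ref{prop:ndp}}}.
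Consider a sample $\bm x$ of size $n$ with $n_v$ copies of $v\in\{-1,1\}$, where both $n_v$ are of order $n$. Let $B_v$ be the block formed by the copies of $v$. By \eqref{eq:M},
\[
\log M(B_v)=\tfrac12n_v\log n_v-c_*n_v+O(\log n),\qquad c_*=\tfrac12\log\{2\pi e(2b+\nu)\}.
\]
We claim that
\begin{equation}\label{eq:two}
m^\alpha(\bm x)=e^{o(n)}\prod_v(n_v/n)^{n_v}M(B_v).
\end{equation}
The partition $\{B_{-1},B_1\}$ gives the lower bound. For the upper bound, Lemmas~\ref{lem:clusters} and~\ref{lem:Z} give $m^\alpha(\bm x)\le e^{o(n)}Z_1(K)$ with $K=O(n/\log^2n)$.

Assign each atom $\theta_l$ to a point $v$ nearest to its mean. Its density at the other point is then at most one. Let $\omega_v$ be the total weight of the atoms assigned to $v$, and let $H_v$ be the largest of their densities at $v$, or zero if there are none. For any $\epsilon>0$,
\[
p_{w,\bm\theta}(v)\le\omega_vH_v+1\le(\omega_v+\epsilon)\max\{H_v,1/\epsilon\}.
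\]
Moreover, $\prod_v(\omega_v+\epsilon)^{n_v}\le(1+2\epsilon)^n\prod_v(n_v/n)^{n_v}$. The maxima $H_{-1}$ and $H_1$ involve different atoms, so bounding maxima by sums and integrating gives
\[
Z_1(K)\le(1+2\epsilon)^n\prod_v(n_v/n)^{n_v}\{\epsilon^{-n_v}+KM(B_v)\}.
\]
Since $M(B_v)$ grows faster than exponentially and $\epsilon$ is arbitrary, \eqref{eq:two} follows.

If $\widehat h$ is the entropy of the empirical distribution of $\bm x$, then \eqref{eq:two} reads
\[
\log m^\alpha(\bm x)=\tfrac12n\log n-\tfrac32n\widehat h-c_*n+o(n).
\]
Apply this to $\bm z$, $\bm y_1$ and $\bm y_2$. In $\log BF_{12}^{\rm NDP}$, the first terms contribute $Nh/2+o(N)$, the entropy terms contribute $-3NJ/2+o(N)$, and the terms in $c_*$ cancel. \qed

\subsection{Unbalanced samples}\label{app:unbal}

In this section $n=N_2$, and constants may also depend on the densities $p_1,p_2$ of $P_1,P_2$. The joint law of $\Pt$, $\bm y_2$ and the latent values of the second sample is the same under both models. We denote it by $\Pr$. Let $m(\bm y_2)$ be the marginal density of $\bm y_2$, and put $m_i(\bm y_1\mid\bm y_2)=m_i/m(\bm y_2)$. For a density $p$, write $p(\bm y_i)=\prod_jp(y_{ij})$.

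\begin{lemma}\label{lem:kappa}
Let $\epsilon_n=1/\{4\log(en)\}$. For all data and all $K\geq1$,
\[
\Pr(\kappa\ge\epsilon_n\mid\bm y_2)\ge c\qquad\text{and}\qquad m_2(\bm y_1\mid\bm y_2)\ge c\,\epsilon_n^K\,m^\alpha_{\le K}(\bm y_1).
\]
\end{lemma}

\begin{proof}
Let $\kappa<\kappa'$ and $\rho=(1-\kappa')/(1-\kappa)$. Generate the restaurant configuration of the second sample with parameter $\kappa$. Then make each non-private table private, independently with probability $1-\rho$. The Chinese restaurant process is consistent under restriction, so the result is a configuration with parameter $\kappa'$.

Let $X$ be the number of tables minus the number of blocks in the original configuration. At most $2X$ tables belong to blocks with more than one table. If none of these is changed, the partition $\pi_2$ stays the same. Given $\Pt$ and the latent values, the $(j+1)$th customer in block $B$ opens a new table with probability $\alpha p_B/(\alpha p_B+j)$. Hence $\E[X\mid\pi_2,\kappa]\le\alpha\log(en)$. By Jensen's inequality,
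\[
\Pr(\pi_2\mid\kappa')\ge\rho^{2\alpha\log(en)}\Pr(\pi_2\mid\kappa).
\]
For $\kappa\le\epsilon_n\le\kappa'\le2\epsilon_n$ this gives $m(\bm y_2\mid\kappa')\ge4^{-\alpha}m(\bm y_2\mid\kappa)$. The beta prior gives comparable masses to $[0,\epsilon_n]$ and $[\epsilon_n,2\epsilon_n]$, which proves the first claim.

Under $M_2$ the samples are independent given $\Pt$. Keeping only the configurations of the first sample with at most $K$ tables, all of them private, proves the second claim.
\end{proof}

\noindent\underline{\textit{Proof of} \textbf{Proposition \ref{prop:unbal}(a)}}.
Fix $\delta>0$, and let $p$ be a bounded density with finite variance. Choose finite normal mixtures $q_l$ converging to $p$ almost everywhere. For $\eta\in(0,1)$, the functions $\log[p/\{(1-\eta)q_l+\eta\phi\}]$ are bounded above by the $p$-integrable function $\log^+\{p/(\eta\phi)\}$. By the reverse Fatou lemma with $\eta$ small, some finite normal mixture $q$ has $\KL(p,q)<\delta/3$.

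By \eqref{eq:robust}, $q\le e^{\delta/3}p_{w,\bm\theta}$ for a fixed $w$ and all $\bm\theta$ in a nonempty open set. Lemma~\ref{lem:Z} and the law of large numbers then give a fixed $K$ such that
\[
m^\alpha_{\le K}(\bm y_i)\ge e^{-\delta N_i}p_i(\bm y_i),\qquad i=1,2,
\]
with probability tending to one. Since $\log(1/\epsilon_n)=o(N_1)$, Lemmas~\ref{lem:part} and~\ref{lem:kappa} yield, again with probability tending to one,
\begin{equation}\label{eq:lower}
m(\bm y_2)\ge e^{-2\delta N_2}p_2(\bm y_2),\qquad m_2(\bm y_1\mid\bm y_2)\ge e^{-2\delta N_1}p_1(\bm y_1).
\end{equation}
(If $\kappa>0$ is fixed, making all tables private costs only $\kappa^K$, so \eqref{eq:lower} holds without the condition on $N_1$.)

We bound $m_1$ by the testing argument of \citet{Schwartz}. Choose a set $A$ with $P_1(A)-P_2(A)=4d>0$. Every mixing measure belongs to at least one of the sets
\[
\mathcal F_i=\Big\{F:\Big|\int_Ap_F-P_i(A)\Big|\ge2d\Big\},\qquad i=1,2.
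\]
Let $S_i=\int_{\mathcal F_i}p_F(\bm y_1)\Pr(dF\mid\bm y_2)$, where $F$ is the mixing measure of the second sample. Then $m_1(\bm y_1\mid\bm y_2)\le S_1+S_2$. Let $E$ be the event that, for both $i$, the frequency of $A$ in sample $i$ is within $d$ of $P_i(A)$. Its probability tends to one. By Fubini's theorem and Hoeffding's inequality, under the true law,
\[
\E\Big[\frac{1_E\,S_1}{p_1(\bm y_1)}\Big]\le2e^{-2d^2N_1},\qquad
\E\Big[\frac{1_E\,S_2\,m(\bm y_2)}{p_1(\bm y_1)p_2(\bm y_2)}\Big]\le2e^{-2d^2N_2}.
\]
Take $\delta=d^2/4$. Using \eqref{eq:lower} and $N_2\ge N_1$, we get $BF_{12}=O_P(e^{-d^2N_1})$. \qed

\bigskip
\noindent\underline{\textit{Proof of} \textbf{Proposition \ref{prop:unbal}(b)}}.
We show that the second sample drives $\Pt$ towards a point mass. The method of comparing prior probabilities with a polynomial lower bound on the evidence follows \citet{RM}, \citet{HRR} and \citet{Asc}. A related drift of a random total mass towards zero appears in \citet{ALRZ}.

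Let $\theta_0$ be the parameter of $P_2$, and put
\[
\eta=1/40,\qquad\zeta=n^{-\eta/2},\qquad\xi=(\log\log n)^2/\log n .
\]
Let $E$ be the event that $\max_j|y_{2j}|\le\log n$ and that the first three empirical moments of $\bm y_2$ are within $n^{-1/2}\log n$ of those of $P_2$. Its true probability tends to one. In Steps 1--3, blocks are those of the partition $\pi_2$ of the second sample.

\emph{Step 1: a lower bound on the evidence.} With prior probability at least $c(\log n)^{-a_\kappa-\gamma}$, we have $\kappa\le1/\log n$ and the first stick-breaking weight of $\Gt$ is at least $1-1/\log n$. Then $\Pt$ has an atom of mass $p\ge1-2/\log n$, and all $n$ latent values equal this atom with probability $(\alpha p)_n/(\alpha)_n\ge c$. On $E$, integrating over a ball of radius $n^{-1/2}$ around the maximum likelihood estimate shows that the single block has $M(B)\ge cn^{-1}p_2(\bm y_2)$. Thus $m(\bm y_2)\ge n^{-1}(\log n)^{-C}p_2(\bm y_2)$ on $E$. For every event $A$ concerning the latent variables, it follows that
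\begin{equation}\label{eq:transfer}
\E_{P_2}\big[1_E\Pr(A\mid\bm y_2)\big]\le n(\log n)^C\Pr(A\cap E).
\end{equation}

\emph{Step 2: one block dominates.} Under $\Pr$, given $\pi_2$, the observations in different blocks are independent. Consider a block of size $s\ge4$ with empirical mean $u$, variance $v$ and skewness $g$. Given $\sigma^2$, the mean $u$ is centered normal with variance $\sigma^2(1/\nu+1/s)$. Also $v=\sigma^2Y$, where $Y\sim\chi^2_{s-1}/s$ is independent of $(u,\sigma^2)$. Hence $(u,v)$ has a density bounded by $C\,\E[1/Y]\le4C$. The skewness is that of a standard normal sample, so $\E g^{2l}=O(s^{-l})$ for every fixed $l$. With $w=s/n$, the block contributes
\[
wu,\qquad w(u^2+v),\qquad w(u^3+3uv+gv^{3/2})
\]
to the first three empirical moments. On $E$ we have $|u|\le\log n$ and $v\le\log^2n$.

Let $A_1$ be the event that two blocks have size at least $n^{1-\eta}$. Fix such a partition and two such blocks, indexed by $1$ and $2$, and condition on the observations in the other blocks. Except with probability $O(n^{-2})$, both skewnesses are at most $n^{-1/2+\eta}$ in absolute value. The event $E$ then confines each of
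\[
\sum_{l=1}^2w_lu_l,\qquad\sum_{l=1}^2w_l(u_l^2+v_l),\qquad\sum_{l=1}^2w_l(u_l^3+3u_lv_l)
\]
to a given interval of length $\delta=n^{-1/2+2\eta}$. For fixed $u_1,u_2$, the last two expressions are affine in $(v_1,v_2)$, with determinant $3w_1w_2(u_2-u_1)$. So the admissible $(v_1,v_2)$ have area at most $\min\{\delta^2n^{2\eta}/|u_1-u_2|,\ \log^4n\}$. We integrate this in the coordinates $w_1u_1+w_2u_2$ and $u_1-u_2$, whose inverse Jacobian is at most $n^\eta$. The admissible $(u_1,v_1,u_2,v_2)$ therefore have volume at most $C\delta^3n^{3\eta}\log n=o(n^{-5/4})$. Hence $\Pr(A_1\cap E)=O(n^{-5/4})$.

Let $A_2$ be the event that there are more than $n^{\eta/2}$ blocks. The number $T$ of tables satisfies $\E2^T=(2\alpha)_n/(\alpha)_n\le n^C$, so $\Pr(A_2)=O(n^{-2})$. Outside $A_1\cup A_2$, a largest block $B^*$ has at least $n(1-\zeta)$ members. Let $A_0$ be the event that $B^*$ has this property. By \eqref{eq:transfer},
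\begin{equation}\label{eq:A0}
\Pr(A_0^c\mid\bm y_2)=O_P(n^{-1/5}).
\end{equation}

Let $\theta^*$ be the value attached to $B^*$. On $A_0\cap E$, the empirical mean and variance of $B^*$ are within $O(\zeta\log^2n)$ of $\theta_0$. Given $\pi_2$ and $\bm y_2$, the conjugate posterior of $\theta^*$ has its mean within $O(1/n)$ of these values and has variances $O(1/n)$. Chebyshev's inequality and \eqref{eq:A0} give
\begin{equation}\label{eq:theta}
\Pr(|\theta^*-\theta_0|>n^{-\eta/4}\mid\bm y_2)=O_P(n^{-1/5}).
\end{equation}

\emph{Step 3: the base measure concentrates.} Let $p^*=\Pt(\{\theta^*\})$ and $A_3=A_0\cap\{p^*<1-\xi\}$. The event $A_3$ depends only on weights and allocations, so conditioning on it and on $\pi_2$ leaves the block values i.i.d.\ from $G_0$. Given the other blocks, $E$ confines the pair $(u,v)$ of $B^*$ to a set of area $O(n^{-1}\log^2n)$. Thus $\Pr(A_3\cap E)\le Cn^{-1}(\log n)^2\Pr(A_3)$.

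By exchangeability, $\Pr(A_3)$ is at most twice the probability that $A_3$ holds and the first observation lies in $B^*$. Condition on $\Pt$ and on the latent value of that observation, and let $p$ be its mass under $\Pt$. The number of latent values different from it is binomial with parameters $n-1$ and $X$, where $X\sim\mathrm{Beta}(\alpha(1-p),1+\alpha p)$. The beta density gives $\Pr(X\le x)\le Cx^{\alpha(1-p)}$, uniformly in $p$. If $X>2\zeta$, the binomial variable is at most $n\zeta$ with probability at most $e^{-cn\zeta}$. Hence
\[
\Pr(A_3)\le C(2\zeta)^{\alpha\xi}+2e^{-cn\zeta}\le Ce^{-c(\log\log n)^2}.
\]
By \eqref{eq:transfer},
\begin{equation}\label{eq:A3}
\Pr(A_3\mid\bm y_2)=o_P(1/\log n).
\end{equation}

\emph{Step 4: predicting the first sample.} Let $G$ be the event that $|\theta^*-\theta_0|\le n^{-\eta/4}$ and that all latent values of the first sample equal $\theta^*$. Let $e_i$ be the probability of $G^c$ given $\bm y_2$ under $M_i$.

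Condition on $\Pt$ and the latent values of the second sample. Under $M_1$, on $A_0$, each latent value of the first sample differs from $\theta^*$ with probability at most $(\alpha+n\zeta)/(\alpha+n)$. Under $M_2$ this probability is $1-p^*$. Since $N_1=O(\log\log n)$, equations \eqref{eq:A0}--\eqref{eq:A3} give
\[
e_1=O_P(n^{-c}),\qquad e_2=O_P(N_1\xi)=o_P(1).
\]

Split $m_i(\bm y_1\mid\bm y_2)$ according to whether $G$ holds. Uniformly over $|\theta-\theta_0|\le n^{-\eta/4}$ we have $k_\theta(\bm y_1)=(1+o_P(1))\,p_2(\bm y_1)$, so the part from $G$ is $(1+o_P(1))\,p_2(\bm y_1)$. The other part is a nonnegative function of $\bm y_1$ with integral $e_i$. By Markov's inequality it is $O_P(e_i)\,p_1(\bm y_1)$. The law of large numbers gives $p_1(\bm y_1)/p_2(\bm y_1)=(\log n)^{t+o_P(1)}$. Therefore
\[
\frac{m_i(\bm y_1\mid\bm y_2)}{p_2(\bm y_1)}=1+o_P(1)+O_P(e_i)\,(\log n)^{t+o_P(1)} .
\]
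For $i=1$ this tends to one for every finite $t$. For $i=2$ it tends to one if $t<1$, and then $BF_{12}\to1$.

Now let $t>1$. As in Step 1, integrating near the maximum likelihood estimate gives $m^\alpha_{\le1}(\bm y_1)\ge N_1^{-C}p_1(\bm y_1)$ with probability tending to one. Lemma~\ref{lem:kappa} with $K=1$ then yields
\[
\frac{m_2(\bm y_1\mid\bm y_2)}{p_2(\bm y_1)}\ge(\log n)^{t-1+o_P(1)}\longrightarrow\infty ,
\]
and so $BF_{12}\to0$. \qed

\end{document}
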